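\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Expect}{\operatorname{\mathbb{E}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Domination between benchmark classes\\ in competitive on-line prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Banach space of continuous prediction rules dominates another if every
strategy that competes optimally with all balls of the first also competes
optimally with the unit ball of the second. Vovk asked when this happens, and
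whether a few spaces can dominate many natural ones. We study these questions
for the quadratic loss and bounded observations, with optimality over $N$
rounds understood to within a factor $N^{o(1)}$. We find the price of using the
wrong space, for an arbitrary pair of spaces. When the regret for the first
space follows a power law, the price is determined by real interpolation. When
that regret is subpolynomial, the best possible price is determined by the
Kolmogorov widths of the second space, provided they follow a power law. For
Besov spaces $B^s_{p,q}$ on the $m$-dimensional torus, with $p,q\ge1$ and
$s>m/p$, the answer is complete. One Hilbert space dominates all those with
$p\ge2$. An arbitrary family of them is dominated by some Banach space if and
only if $s'\le sp/(2-p)$ for any two members $B^s_{p,q}$ and $B^{s'}_{p',q'}$
with $p<2$.
\end{abstract}

\section{Introduction}

A performance guarantee in competitive on-line prediction refers to a benchmark
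class chosen before the data arrive. What is the guarantee worth if the good
prediction rules turn out to lie in another class? Vovk raised this question in
\cite[\S9]{vovk} and introduced, informally, the relation of domination between
classes. He hoped that very few classes would dominate many others, and his
examples suggested that small dense classes are the safest choice. He pointed
out that the evidence was weak: it compared upper bounds, some of them known to
be loose.

The minimax regret of a given class is now well understood \cite{rs,gg,jpr},
and particular strategies are known to adapt to many Besov spaces at once
\cite{lgw}. Domination is a different matter, since it concerns all strategies
that have a given guarantee. The aim of this paper is to determine it, for the
quadratic loss and at the level of exponents of $N$.

We formalize domination in \S\ref{sec:def}. In \S\ref{sec:general} we find, to
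within logarithmic factors, the regret that an optimal guarantee for an
arbitrary Banach space implies against a bounded continuous rule. The usual
argument replaces the rule by an $\epsilon$-approximation and pays
$\epsilon N$. The true price can be much smaller, because the guarantees for
the large balls already contain a chaining bound.

In \S\ref{sec:sobolev} we show that, for spaces whose regret follows a power
law, domination amounts to embedding in real interpolation spaces. As a
consequence, smoother H\"older spaces do dominate rougher ones under the tight
bounds, which was left open in \cite{vovk}. The same statement for Sobolev
spaces with a fixed $p<\infty$ is false.

Spaces with subpolynomial regret are the subject of \S\ref{sec:meagre}. What
they can achieve against another class depends on its Kolmogorov widths. In
\S\ref{sec:super} we optimize over all Banach spaces of continuous functions on
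the torus. For each regret exponent in $[0,1/3]$ we construct a space that is
the best possible against all Besov spaces with $s>m/p$ simultaneously. This
tells us exactly which families of them can be dominated by one space. Vovk's
hope is fulfilled for $p\ge2$, by a single Hilbert space. For $p=1$ even
countably many Banach spaces are not enough.

\section{Regret and domination}\label{sec:def}

Let $\XX$ be a compact metric space. We use the protocol of \cite{vovk}.

\medskip\noindent\textsc{On-line regression}

\noindent FOR $n=1,2,\dots$:\\
\hspace*{2em}Reality chooses a signal $x_n\in\XX$.\\
\hspace*{2em}Predictor chooses a prediction $\mu_n\in[-1,1]$.\\
\hspace*{2em}Reality chooses an observation $y_n\in[-1,1]$.\\
END FOR.

\medskip\noindent
Predictor's \emph{regret} to a rule $F:\XX\to\mathbb R$ is
\[
 \Reg_N(F):=\sum_{n=1}^N(y_n-\mu_n)^2-\sum_{n=1}^N(y_n-F(x_n))^2.
\]
Logarithms are binary, $C$ is a constant that may change from formula to
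formula, and $\HHH_\epsilon$ is metric entropy in the uniform norm.

A \emph{benchmark space} is a non-zero Banach space $\EEE\subseteq C(\XX)$ with
$\|G\|_\infty\le\|G\|_\EEE$; any continuously embedded space can be so
normalized. Its closed unit ball is $U_\EEE$. Let $r_N(\rho)=r_N^\EEE(\rho)$ be
the least $R$ for which some strategy guarantees $\Reg_n(G)\le R$ for all
$G\in\rho U_\EEE$ and all $n\le N$. The minimum exists, since these requirements
define closed subsets of the space of strategies, which is compact under
pointwise convergence. The function $r$ is non-decreasing in both arguments,
$r_N(0)=0$, and
\begin{equation}\label{eq:r}
 r_N(\rho)\le N,\qquad r_{2N}(\rho)\le2r_N(\rho),\qquad
 r_N(\lambda\rho)\le\lambda^2r_N(\rho)\quad(\lambda\ge1).
\end{equation}
For the first inequality predict $0$, and for the second restart after $N$
rounds. For the third, feed $y_n/\lambda$ to the strategy, multiply its
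predictions by $\lambda$ and clip them. We put $r_N(\infty):=N$, and
$\|G\|_\EEE:=\infty$ for $G\notin\EEE$.

A strategy is \emph{tuned to} $\EEE$ if there are $c_N=N^{o(1)}$ such that it
guarantees
\begin{equation}\label{eq:tuned}
 \Reg_N(G)\le c_N\bigl(r_N(\|G\|_\EEE)+r_N(1)+1\bigr)
 \quad\text{for all $G\in\EEE$ and all $N$}.
\end{equation}
Such strategies are obtained from the aggregating algorithm (AA). It mixes
countably many rules or strategies with weights $w_i$, and its loss exceeds
that of the $i$th by at most $8\ln(1/w_i)$ \cite[Lemma~1]{vovk}.

\begin{lemma}\label{lem:exist}
Some strategy guarantees $\Reg_N(G)\le4r_N(\|G\|_\EEE)+C\log\log(4N)$ for all
$G\in\EEE$ and all $N$.
\end{lemma}
\begin{proof}
For $0\le i\le j$, the set $\{G\in\EEE: r_{2^j}(\|G\|_\EEE)\le2^i\}$ is a nested
union of balls. By compactness, one strategy has regret at most $2^i$ to all of
it up to time $2^j$. Mix these strategies with weights proportional to
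$(j+1)^{-3}$. Given $N$ and $G$, use $j=\lceil\log N\rceil$ and the least
possible $i$. Then $2^i\le1+4r_N(\|G\|_\EEE)$.
\end{proof}

The \emph{regret exponent} $\beta(\EEE)$ is the infimum of the $\beta\ge0$ with
$r_N(1)=O(N^\beta)$. For another benchmark space $\FFF$, the \emph{transfer
exponent} $\beta(\EEE\to\FFF)$ is the infimum of the $\beta\ge0$ such that every
strategy tuned to $\EEE$ has $\Reg_N(F)=O(N^\beta)$, uniformly in the data and
in $F\in U_\FFF$. Clearly $\beta(\EEE\to\FFF)\ge\beta(\FFF)$. We say that $\EEE$
\emph{dominates} $\FFF$ if
\[
 \beta(\EEE\to\FFF)=\beta(\FFF).
\]

\subsection*{A lower bound}

We will need a variant of the random-signs lower bound of \cite{rs}. An
\emph{$L$-system} in $\EEE$ consists of points $z_1,\dots,z_L$ and functions
$G_1,\dots,G_L\in\EEE$ such that
\[
 \sum_iG_i(z_i)\ge L/2,\qquad\sum_{i,l}G_i(z_l)^2\le4L.
\]
Its \emph{norm} is the maximum of $\|\sum_i\pm G_i\|_\EEE$ over all signs. Let
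$\Lambda(L)$ be the infimum of the norms of $L$-systems. We have
$\Lambda(L)\ge1/2$, since each $G_i$ is an average of signed sums. If $\EEE$ is
infinite-dimensional, then $\Lambda(L)<\infty$.

\begin{lemma}\label{lem:system}
For $N\ge L$ and $0<\rho<\infty$,
$\;r_N(\rho)\ge\min\bigl(L/32,\ \rho\sqrt{NL}/(4\Lambda(L))\bigr)$.
\end{lemma}
\begin{proof}
Take a system of norm $\Lambda$. Reality repeats each $z_l$ exactly
$n:=\lfloor N/L\rfloor$ times, with independent random signs as observations.
Let $S_l$ be the sum of the $l$th group of observations and $\eta_l$ its sign,
ties being broken at random. By Khinchin's inequality,
$\Expect|S_l|\ge\sqrt{n/2}$. Predictor's expected loss is at least $1$ per
round. So the expected regret to $G:=h\sum_i\eta_iG_i$ is at least
\[
 \Expect\sum_l\bigl(2S_lG(z_l)-nG(z_l)^2\bigr)\ge hL\sqrt{n/2}-4nh^2L.
\]
For $h:=\min(\rho/\Lambda,1/(8\sqrt{2n}))$ this is at least
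$\frac12hL\sqrt{n/2}$. It remains to use $n\ge N/(2L)$.
\end{proof}

\section{The price of a wrong class: general results}\label{sec:general}

Fix $\EEE$. The \emph{approachability} of $F\in C(\XX)$ on $Z\subseteq\XX$ is
\[
 \AAA^Z_\epsilon(F):=\inf\bigl\{\|G\|_\EEE: G\in\EEE,\
 |F-G|\le\epsilon\text{ on }Z\bigr\}\in[0,\infty].
\]
For $Z=\XX$ this is the function introduced in \cite[\S3]{vovk}. Put
\[
 \varphi_N(A,\epsilon):=\inf_{t\ge1}
 \Bigl((t-1)N\epsilon^2+\frac{r_N(tA)}t\Bigr),\qquad
 \Phi_N(F):=\sup_{\epsilon>0,\ |Z|\le N}
 \varphi_N\bigl(\AAA^Z_\epsilon(F),\epsilon\bigr).
\]
To understand $\varphi_N$, think of a correction of uniform size $\epsilon$ and
norm $A$. We may magnify it $t$ times and apply it with probability $1/t$. This
leaves its mean unchanged. The first term pays for the variance, and the second
is the expected regret.

\begin{theorem}\label{thm:general}
Let $\EEE$ be any benchmark space. The constants $C$ below are universal.
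\begin{enumerate}
\item[(a)] A strategy satisfying \eqref{eq:tuned} with $c_N\ge1$ guarantees, for
all $N$ and all $F\in C(\XX)$ with $\|F\|_\infty\le1$,
\[
 \Reg_N(F)\le Cc_N\log^2(2N)\,\bigl(\Phi_N(F)+r_N(1)+1\bigr).
\]
\item[(b)] Let $F_1,F_2,\ldots\in C(\XX)$ satisfy $\|F_N\|_\infty\le1/2$. There
is a strategy that guarantees $\Reg_n(G)\le8r_n(\|G\|_\EEE)+C\log\log(4n)$ for
all $G\in\EEE$ and $n$, but for each $N$ has regret at least $\Phi_N(F_N)/8-3$
to $F_N$ on some data sequence of length at most $4N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Fix the data and let $Z:=\{x_1,\dots,x_N\}$. We identify a function with the
vector of its values at $x_1,\dots,x_N$, so that
\begin{equation}\label{eq:expand}
 \Reg_N(G+\Delta)=\Reg_N(G)+2\langle y-G,\Delta\rangle-\|\Delta\|_2^2.
\end{equation}
Applying this to $\sum_j\Delta_j$ and to each $t_j\Delta_j$, where $t_j>0$,
gives
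\begin{multline}\label{eq:mix}
 \Reg_N\Bigl(G+\sum_j\Delta_j\Bigr)
 \le\Bigl(1-\sum_j\frac1{t_j}\Bigr)\Reg_N(G)\\
 +\sum_j\Bigl(\frac{\Reg_N(G+t_j\Delta_j)}{t_j}+t_j\|\Delta_j\|_2^2\Bigr).
\end{multline}
Put $\Phi:=\Phi_N(F)+r_N(1)+1$. Every function $G$ satisfies
$\Reg_N(G)\le c_N(r_N(\|G\|_\EEE)+\Phi)$. For $G\notin\EEE$ this is because
Predictor's loss is at most $N+\Reg_N(0)$.

Let $J:=\lceil\log(2N)\rceil$ and $\epsilon_j:=2^{-j}$. Put
$A_j:=\AAA^Z_{\epsilon_j}(F)$ for $0\le j<J$, and $A_J:=\infty$. Choose $G_j$
within $\epsilon_j$ of $F$ on $Z$ and with $\|G_j\|_\EEE\le2A_j$, taking $G_j=0$
if $A_j=0$ and $G_j=F$ if $A_j=\infty$. Choose $\tau_j\ge1$ such that
\[
 (\tau_j-1)N\epsilon_j^2+r_N(\tau_jA_j)/\tau_j\le\Phi.
\]
We can take $\tau_0=1$, as $A_0=0$, and $\tau_J=2^J$.

Let $i$ be the last index with $\tau_i\le2$. Then $r_N(A_i)\le2\Phi$, so
$\Reg_N(G_i)\le9c_N\Phi$ by \eqref{eq:r}. For $j>i$ put
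$\Delta_j:=G_j-G_{j-1}$ and $t_j:=J\tau_j$. Since $\tau_j>2$,
\[
 t_j\|\Delta_j\|_2^2\le9J\tau_jN\epsilon_j^2\le18J\Phi.
\]
Also $\|G_i+t_j\Delta_j\|_\EEE\le6J\tau_jA_j$, so \eqref{eq:r} gives
$\Reg_N(G_i+t_j\Delta_j)/t_j\le37Jc_N\Phi$. As $\sum_j1/t_j\le1$,
\eqref{eq:mix} with $G=G_i$ yields $\Reg_N(F)\le(9+55J^2)c_N\Phi$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $N$ and write $F:=F_N$. We may assume $\Phi_N(F)>0$. Choose $Z$ and
$\epsilon$ so that $A:=\AAA^Z_\epsilon(F)$ satisfies
$\varphi:=\varphi_N(A,\epsilon)\ge\Phi_N(F)/2$. In particular $A>0$.

\emph{The data.} In $\mathbb R^Z$, the convex set $\{G|_Z:\|G\|_\EEE<A\}$ misses
the cube of radius $\epsilon$ about $F$. Hence there is a functional $\nu$ with
$\sum_z|\nu_z|=1$ and $\nu(G)\le\nu(F)-\epsilon$ on that set. It follows that
$\xi:=\nu(F)\in[\epsilon,1/2]$, and that $\nu(G)\le\xi\|G\|_\EEE/A$ for all
$G\in\EEE$. Taking $t=1/\xi$ shows that
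$\varphi\le\varphi_N(A,\xi)\le2N\xi$. So $h:=\varphi/(4N\xi)\le1/2$.

Present each $z$ exactly $n_z:=\lceil N|\nu_z|\rceil$ times, with the
observation $F(z)+hs_z$, where $s_z:=N\nu_z/n_z\in[-1,1]$. This takes between
$N$ and $2N$ rounds. Let $\Loss$ denote the loss on these data. We claim that
\begin{equation}\label{eq:slack}
 \Loss(G)+4r_N(\|G\|_\EEE)\ge W:=\Loss(F)+\varphi/4
 \qquad\text{for all }G\in\EEE.
\end{equation}
Put $t:=\|G\|_\EEE/A$ and $D:=\nu(F-G)\ge\xi(1-t)$. Since
$\sum_zn_zs_z^2\le N$, the Cauchy--Schwarz inequality gives
\[
 \Loss(G)-\Loss(F)=\sum_zn_z(F(z)-G(z))^2+2hND\ge N(D^2+2hD).
\]
If $t\le1/2$, this is at least $Nh\xi=\varphi/4$. If $t>1/2$, put
$u:=1+\min\bigl((t-1)^+,h/(2\xi)\bigr)\le2t$. As $D^2+2hD$ is at least $-h^2$ and
at least $-2h\xi(t-1)^+$, we have
\[
 N(D^2+2hD)\ge-2Nh\xi(u-1)=-(u-1)\varphi/2.
\]
On the other hand $(u-1)N\xi^2\le\varphi/8$. So $\varphi\le\varphi_N(A,\xi)$
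implies
\[
 4r_N(\|G\|_\EEE)\ge r_N(uA)\ge7u\varphi/8.
\]
Adding the last two inequalities proves \eqref{eq:slack}. Note that
$W\le Nh^2+N\xi/2\le N/2$.

\emph{The strategy.} Script number $N$ has two parts. In the first, Reality
presents the data above and Predictor predicts them without error. The second
has $N$ rounds with a fixed signal $x$ and the observation $F(x)$, and in each
of them Predictor errs by exactly $\sqrt{W/N}$.

Our strategy predicts $0$ in round $1$. If $y_1=1/N$, it then follows script
$N$. When Reality departs from the script, or the script ends, or $y_1$ names
no script, it starts the strategy of Lemma~\ref{lem:exist} afresh. Round $1$ and
the round of departure cost at most $5$. The scripted rounds contribute no
positive regret before the first part is complete. After that the time is at
least $N$, and by \eqref{eq:slack} they contribute at most $4r_N(\|G\|_\EEE)$.
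This proves the guarantee. If Reality follows script $N$ to its end, the regret
to $F$ is at least $W-\Loss(F)-3=\varphi/4-3$.
\end{proof}

The following are immediate from the definition of $\varphi_N$:
\begin{gather}
 \min\bigl(N\epsilon^2,r_N(A)/2\bigr)\le\varphi_N(A,\epsilon)\le2N\epsilon
 \qquad(\epsilon\le1),\label{eq:easy}\\
 \varphi_N(A,\epsilon)<\Phi\quad\Longrightarrow\quad
 r_N(A)\le\Phi+\Phi^2/(N\epsilon^2).\label{eq:invert}
\end{gather}
By \eqref{eq:r} we also have $\Phi_N(\lambda F)\le\lambda^2\Phi_N(F)$ for
$\lambda\ge1$.

\begin{corollary}\label{cor:exponent}
For any benchmark spaces $\EEE$ and $\FFF$,
\[
 \beta(\EEE\to\FFF)
 =\inf\Bigl\{\beta\ge0:\sup_{F\in U_\FFF}\Phi_N(F)=O(N^\beta)\Bigr\}
 \ge\beta(\EEE).
\]
\end{corollary}
\begin{proof}
Take $F\in U_\FFF$ and $x$ with $\epsilon:=|F(x)|/2>0$. Then
$\AAA^{\{x\}}_\epsilon(F)\ge\epsilon$, so $\Phi_N(F)\ge\epsilon^2r_N(1)/2$ by
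\eqref{eq:r} and \eqref{eq:easy}. This proves the inequality and lets us drop
$r_N(1)$ in Theorem~\ref{thm:general}(a). For the converse apply part (b) to
near-maximizers of $\Phi_N$ in $\frac12U_\FFF$.
\end{proof}

In particular, the transfer exponent is unaffected by passing to equivalent
norms. It does not increase if $\FFF$ is replaced by a space continuously
embedded in it.

\begin{remark}
The dyadic decomposition in (a) is that of chaining \cite{rs,gg}. Magnifying an
increment and using it rarely is the idea behind unbiased multilevel estimators
\cite{rg}. Here both are applied to the guarantee, and the strategy need not be
aware of them. The strategy in (b) is deliberately wasteful; its role is to show
that nothing more follows from the guarantee.
\end{remark}

\section{Sobolev-type classes}\label{sec:sobolev}

For $0<\alpha<\infty$ put
\[
 b(\alpha):=\max\Bigl(\frac1{2\alpha+1},\,1-\alpha\Bigr),\qquad
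 r^\alpha_N(\rho):=\begin{cases}
 (\rho^2N)^{1/(2\alpha+1)}&\text{if }\alpha\ge1/2,\\
 \rho N^{1-\alpha}&\text{if }\alpha\le1/2.\end{cases}
\]
With $b(0):=1$ and $b(\infty):=0$, the function $b$ is continuous and strictly
decreasing. We say that $\EEE$ has \emph{degree} $\alpha$ if
$r_N(\rho)=N^{o(1)}\min(N,r_N^\alpha(\rho))$ uniformly in $\rho\ge1$. In this
case $\beta(\EEE)=b(\alpha)$. If the upper bound holds, we say that the degree
is \emph{at least} $\alpha$.

Upper bounds come from metric entropy. The strategy of \cite[Theorem~3]{vovk}
mixes the elements of minimal $2^{-j}$-nets of the balls $2^iU_\EEE$, $i,j\ge1$.
Its regret to such an element is at most
\begin{equation}\label{eq:net}
 C\bigl(\HHH_{2^{-i-j}}(U_\EEE)+\log i+\log j+1\bigr).
\end{equation}
For entropy of order $\epsilon^{-\gamma}$, the bound derived in \cite{vovk} is
$O(N^{\gamma/(\gamma+1)})$. Magnification shows that the same strategy does
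better.

\begin{proposition}\label{prop:nets}
Suppose $\HHH_\epsilon(U_\EEE)=O(\epsilon^{-\gamma})$, $\gamma>0$, and let
$\delta>0$. A strategy satisfying \eqref{eq:net} guarantees, for all $F\in\EEE$
and with $\rho:=\max(1,\|F\|_\EEE)$,
\[
 \Reg_N(F)\le\begin{cases}
 C(\rho^2N)^{\gamma/(\gamma+2)}&\text{if }\gamma<2,\\
 C\rho N^{1-1/\gamma+\delta}&\text{if }\gamma\ge2,\end{cases}
\]
where $C$ does not depend on $F$ or $N$. Consequently, $\EEE$ has degree at
least $\alpha$ whenever $\HHH_\epsilon(U_\EEE)\le\epsilon^{-1/\alpha-o(1)}$.
\end{proposition}
\begin{proof}
Predictor's loss is at most $4N$, so we may assume $\rho^\gamma\le N$. We may
also assume $\Reg_N(F)\ge0$, and then $\|y-F\|_2^2\le4N$. Define
\[
 \omega(k):=\sup\bigl\{\langle y-F,D\rangle:
 \|D\|_\infty\le1,\ \|D\|_\EEE\le k^{1/\gamma}\bigr\}\in[0,2N].
\]
Fix $q\ge\max(6^\gamma,6^{1/\delta})$. Put $\eta:=6q^{-1/\gamma}\le1$ and
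$k_0:=(\rho^2N)^{\gamma/(\gamma+2)}\le N$.

Let $k\in[k_0,N]$ and $h:=\sqrt{k/N}$, so that $hk^{1/\gamma}\ge\rho$. For $D$
as in the definition of $\omega(k)$, the norm of $F+hD$ is at most
$2hk^{1/\gamma}$. By \eqref{eq:net}, within $\eta h$ of it there is a net
element $G$ with $\|G\|_\EEE\le4hk^{1/\gamma}$ and $\Reg_N(G)\le Cqk$. Write
$G=F+hD+\eta hD'$. Then $\|D'\|_\infty\le1$ and
$\|D'\|_\EEE\le(qk)^{1/\gamma}$, so \eqref{eq:expand} gives
\[
 Cqk\ge\Reg_N(F)+2h\langle y-F,D\rangle-2\eta h\,\omega(qk)-4k.
\]
Taking the supremum over $D$,
\[
 \Reg_N(F)/(2h)+\omega(k)\le\eta\,\omega(qk)+C\sqrt{Nk}.
\]
Iterate this along $k_i:=q^ik_0$ up to the first $I$ with $k_I>N$, where
$\omega(k_I)\le2\sqrt{Nk_I}$. We obtain
\[
 \Reg_N(F)\le Ck_0\sum_{i=0}^I(\eta\sqrt q)^i
 \le Ck_0\sum_{i=0}^Iq^{i(1/2-1/\gamma+\delta)}.
\]
If $\gamma<2$, take $\delta<1/\gamma-1/2$, which makes the sum bounded. If
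$\gamma\ge2$, the right-hand side is at most
$Ck_0(N/k_0)^{1/2-1/\gamma+\delta}\le C\rho N^{1-1/\gamma+\delta}$. For the last
statement only $\rho\le N^\alpha$ matters, and we let $\gamma\downarrow1/\alpha$.
\end{proof}

For benchmark spaces $\EEE$ and $\FFF$, let $\theta(\EEE,\FFF)$ be the supremum
of the $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:interp}
 \sup_{F\in U_\FFF}\AAA^\XX_\epsilon(F)=O(\epsilon^{1-1/\vartheta}),
 \qquad\epsilon\to0,
\end{equation}
with $\sup\emptyset:=0$. By the definition of the $K$-method
\cite[\S3.1]{bl}, \eqref{eq:interp} says that $\FFF$ is continuously embedded in
the real interpolation space $(C(\XX),\EEE)_{\vartheta,\infty}$.

\begin{theorem}\label{thm:interp}
If $\EEE$ has degree $\alpha$, then for every benchmark space $\FFF$
\[
 \beta(\EEE\to\FFF)=b\bigl(\alpha\,\theta(\EEE,\FFF)\bigr).
\]
If $\EEE$ has degree at least $\alpha$, the inequality $\le$ still holds.
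\end{theorem}

For the lower bound we must show that a failure of uniform approximation can be
seen on few signals.

\begin{lemma}\label{lem:few}
Let $F\in C(\XX)$, $\|F\|_\infty\le1$ and $0<\epsilon\le1\le A<\infty$. Suppose
that $\AAA^\XX_{4\epsilon}(F)>A$ and $r_n(A/\epsilon)\le n/256$. Then
$\AAA^Z_\epsilon(F)\ge A$ for some $Z$ with
$|Z|\le n\lceil\log(2A/\epsilon)\rceil$.
\end{lemma}
\begin{proof}
Let $K_Z:=\{G\in AU_\EEE:|F-G|\le\epsilon\text{ on }Z\}$. While $K_Z$ is
non-empty, its uniform distance $\tau$ from $F$ lies in $[4\epsilon,2A]$. It
suffices to show that we can add $n$ points to $Z$ so as to remove the whole
convex set $V:=\{G\in K_Z:\|F-G\|_\infty\le2\tau\}$. Each such step doubles
$\tau$ or empties $K_Z$.

By the Hahn--Banach and Riesz theorems there are a probability measure $P$ on
$\XX$ and a Borel function $s:\XX\to\{\pm1\}$ with $\int s(F-G)\,dP\ge\tau$ for
all $G\in V$. Draw $x_1,\dots,x_n$ from $P$ and random signs
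$\eta_1,\dots,\eta_n$, all independent. Fix $G_0\in V$. The functions
$H=(G-G_0)/(64\tau)$, $G\in V$, satisfy $\|H\|_\EEE\le A/\epsilon$ and
$\|H\|_\infty\le1/16$. Using the $\eta_i$ as observations, we find
\[
 2\Expect\sup_H\sum_i\eta_iH(x_i)\le r_n(A/\epsilon)+n/256\le n/128.
\]
By symmetrization,
\begin{multline*}
 \Expect\sup_{G\in V}\Bigl(\int s(F-G)\,dP
 -\frac1n\sum_is(x_i)(F-G)(x_i)\Bigr)\\
 \le\frac2n\Expect\sup_{G\in V}\sum_i\eta_i(G-G_0)(x_i)\le\frac\tau2.
\end{multline*}
So for some sample every $G\in V$ has
$\max_i|F(x_i)-G(x_i)|\ge\tau/2>\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
We use Corollary~\ref{cor:exponent}. Write $\theta:=\theta(\EEE,\FFF)$. Given
$\vartheta\in(0,1)$ and $\epsilon\le1$, put
\[
 \sigma:=\alpha\vartheta,\qquad k:=\epsilon^{-1/\sigma},\qquad
 A:=\epsilon^{1-1/\vartheta}=\epsilon k^\alpha=k^{\alpha-\sigma}.
\]

\emph{Upper bound.} The case $\theta=0$ is trivial. Otherwise it suffices to
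show, for $\vartheta<\theta$, that
$\varphi_N(A,\epsilon)\le N^{b(\sigma)+o(1)}$ uniformly in $\epsilon$. If
$k\ge N$, then $\varphi_N\le2N\epsilon\le2N^{1-\sigma}$. Let $k\le N$; we omit
factors $N^{o(1)}$.
\begin{itemize}
\item If $\alpha\le1/2$, then $t=1$ gives
$k^{\alpha-\sigma}N^{1-\alpha}\le N^{1-\sigma}$.
\item If $\alpha>1/2$ and $k\le N^{1/(2\sigma+1)}$, then $t=1$ gives
$(k^{2\alpha-2\sigma}N)^{1/(2\alpha+1)}\le N^{1/(2\sigma+1)}$.
\item If $\alpha>1/2$ and $k>N^{1/(2\sigma+1)}$, take
$t=\sqrt{k/(N\epsilon^2)}>1$. Then $r^\alpha_N(tA)=k$, and both terms in
$\varphi_N$ are at most $\epsilon\sqrt{Nk}=N^{1/2}k^{1/2-\sigma}$.
\end{itemize}
The last expression is monotone in $k$, and checking the endpoints gives
\begin{equation}\label{eq:ends}
 N^{1/2}k^{1/2-\sigma}\le N^{b(\sigma)}
 \qquad\text{for }N^{1/(2\sigma+1)}\le k\le N.
\end{equation}

\emph{Lower bound.} If $\theta=1$, use $\beta(\EEE\to\FFF)\ge\beta(\EEE)$.
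Otherwise take $\vartheta\in(\theta,1)$ and $\delta\in(0,1/2)$. There are
arbitrarily small $\epsilon$ for which some $F\in U_\FFF$ has
$\AAA^\XX_{4\epsilon}(F)>A$. With $n:=\lceil k^{1+\delta}\rceil$ we have
$r_n(A/\epsilon)=r_n(k^\alpha)=o(n)$. So Lemma~\ref{lem:few} provides $Z$ with
$|Z|\le k^{1+2\delta}$ and $\AAA^Z_\epsilon(F)\ge A$.

If $\sigma>1/2$, take $N:=\lceil k^{2\sigma+1}\rceil$. Then $N\epsilon^2\ge k$
and $r_N(A)=k^{1+o(1)}$, so $\Phi_N(F)\ge N^{1/(2\sigma+1)-o(1)}$ by
\eqref{eq:easy}.

If $\sigma\le1/2$, take $N:=\lceil k^{1+2\delta}\rceil$. For $t\ge1/\epsilon$ we
have $(t-1)N\epsilon^2\ge N\epsilon/2$. For $t\le1/\epsilon$ we have
$tA\le N^\alpha$, and therefore
\[
 r_N(tA)/t\ge AN^{1-\alpha-o(1)}=N^{1-o(1)}\epsilon\,(k/N)^\alpha.
\]
Thus $\Phi_N(F)\ge N^{1-\sigma-2\alpha\delta-o(1)}$. Finally let
$\delta\downarrow0$ and $\vartheta\downarrow\theta$.
\end{proof}

\subsection*{Examples}

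Let $\XX$ be the $m$-dimensional torus. For $1\le p\le\infty$ and
$1/p<a<\infty$, let $\BBB^a_p$ stand for any Banach space with continuous
embeddings $B^{am}_{p,1}\subseteq\BBB^a_p\subseteq B^{am}_{p,\infty}$. This
covers the Besov, Sobolev and ($p=\infty$) H\"older spaces of smoothness $s=am$.

We need some standard facts \cite{meyer,et}. The periodized Meyer wavelets,
normalized in $L^\infty$, give an expansion $F=\sum_{j\ge0}\Psi_jc_j(F)$ of each
$F\in\BBB^a_p$. Here $c_j(F)\in\mathbb R^{L_j}$ is the vector of coefficients at
level $j$, $L_j\asymp2^{jm}$, and $\Psi_j$ is the synthesis operator. We have
\begin{align*}
 \|\Psi_jc\|_\infty&\le C\|c\|_\infty,&
 \|c_j(F)\|_\infty&\le C\|F\|_\infty,\\
 \|\Psi_jc\|_{\BBB^a_p}&\le CL_j^{a-1/p}\|c\|_p,&
 \|c_j(F)\|_p&\le CL_j^{1/p-a}\|F\|_{\BBB^a_p}.
\end{align*}
For every $L$ there are points $z_1,\dots,z_L$ and disjoint smooth bumps
$\chi_1,\dots,\chi_L$ with
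\begin{equation}\label{eq:bumps}
 \chi_i(z_l)=\delta_{il},\qquad
 \Bigl\|\sum_ic_i\chi_i\Bigr\|_{\BBB^a_p}\le CL^{a-1/p}\|c\|_p.
\end{equation}
Finally, the unit ball of $\BBB^a_p$ has metric entropy $O(\epsilon^{-1/a})$.

By \eqref{eq:bumps}, $\Lambda(L)\le CL^a$. Proposition~\ref{prop:nets} and
Lemma~\ref{lem:system} now show that $\BBB^a_p$ has degree $a$. In the lemma
take $L=\lfloor\min(N,r_N^a(\rho))\rfloor$ if $a\ge1/2$, and $L=N$ otherwise.

\begin{corollary}\label{cor:besov}
$\beta(\BBB^\alpha_P\to\BBB^a_p)=b(\sigma)$, where
\[
 \sigma:=\min\Bigl(\alpha,\ a,\ \frac{a-1/p}{1-1/(\alpha P)}\Bigr).
\]
Hence $\BBB^\alpha_P$ dominates $\BBB^a_p$ if and only if $a\le\alpha$ and
$\alpha P\le ap$.
\end{corollary}
\begin{proof}
We have to show that $\theta(\BBB^\alpha_P,\BBB^a_p)=\sigma/\alpha$. Let
$\vartheta<\sigma/\alpha$, and let $F$ be in the unit ball of $\BBB^a_p$. Then,
for some $\delta>0$,
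\[
 \|c_j(F)\|_{P/\vartheta}\le CL_j^{-\vartheta(\alpha-1/P)-\delta}.
\]
This follows from the monotonicity of $l_p$ norms if $P/\vartheta\ge p$, and
from H\"older's inequality otherwise. At level $j$ keep only the coefficients
exceeding $\epsilon L_j^{-\delta}$ in absolute value. The uniform error is
$O(\epsilon)$. The $\BBB^\alpha_P$ norm of the part kept at level $j$ is at most
\[
 CL_j^{\alpha-1/P}(\epsilon L_j^{-\delta})^{1-1/\vartheta}
 \|c_j(F)\|_{P/\vartheta}^{1/\vartheta}
 \le C\epsilon^{1-1/\vartheta}L_j^{-\delta}.
\]
Summing over $j$ gives \eqref{eq:interp}.

Conversely, assume \eqref{eq:interp}. The unit ball of $\BBB^a_p$ contains a
function with $k$ coefficients at level $j$ equal to
$h\asymp L_j^{1/p-a}k^{-1/p}$. A function within a small multiple of $h$ from it
has these coefficients above $h/2$. Hence
$hL_j^{\alpha-1/P}k^{1/P}=O(h^{1-1/\vartheta})$. The choices $k=L_j$ and $k=1$
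give $\vartheta\alpha\le a$ and $\vartheta(\alpha-1/P)\le a-1/p$.
\end{proof}

\subsection*{Comparison with known results}

The case $p=P=\infty$ of Corollary~\ref{cor:besov} answers the question at the
end of \cite[\S9]{vovk}: domination between H\"older spaces survives the passage
to tight bounds. For $p=P<\infty$, no space dominates one of different
smoothness.

The corollary also shows that each $\BBB^a_p$ with $a\le1/2$ is dominated by a
Sobolev Hilbert space of degree slightly above $1/2$. The exponent obtained with
Sobolev kernels in \cite{zggr} is larger than $1-a$ when $a<1/2$ and $p<\infty$.

Real interpolation was used to control approximation error in \cite{sz,vovk}.
The rates in Proposition~\ref{prop:nets} are known, and for $\gamma>2$ they hold
without $\delta$ \cite{rs,gg}. Those papers use strategies built on chaining.
Chaining was shown to be unnecessary for isotonic regression in \cite{kkm}.

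\section{Meagre classes}\label{sec:meagre}

Call $\EEE$ \emph{meagre} if $\beta(\EEE)=0$. By Corollary~\ref{cor:exponent},
only a meagre space can dominate classes of unbounded smoothness. Let
$d_n(\FFF)$ be the $n$th Kolmogorov width of $U_\FFF$ in $C(\XX)$:
\[
 d_n(\FFF):=\inf_{\dim V\le n}\ \sup_{F\in U_\FFF}\ \inf_{G\in V}\|F-G\|_\infty,
\]
where $V$ ranges over linear subspaces of $C(\XX)$.

\begin{theorem}\label{thm:meagre}
\begin{enumerate}
\item[(a)] For any sequence $\FFF_1,\FFF_2,\dots$ of benchmark spaces there is a
meagre Hilbert space $\EEE$, dense in $C(\XX)$, such that
$\beta(\EEE\to\FFF_i)\le b(w)$ whenever $w>0$ and $d_n(\FFF_i)=O(n^{-w})$.
\item[(b)] If $w>0$ and $\inf_{n\ge1}n^wd_n(\FFF)>0$, then
$\beta(\EEE\to\FFF)\ge b(w)$ for every meagre $\EEE$.
\end{enumerate}
\end{theorem}

Thus a space with $d_n(\FFF)=n^{-w+o(1)}$, $w>0$, is dominated by some meagre
space if and only if $\beta(\FFF)=b(w)$.

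\begin{proof}[Proof of (a)]
For $j\ge1$ choose a subspace $V_j$ of dimension at most $j2^j+1\le4^j$ with two
properties. It contains the $j$th member of a dense sequence in $C(\XX)$, and it
approximates each $U_{\FFF_i}$, $i\le j$, to within $d_{2^j}(\FFF_i)+2^{-j^2}$.
By John's theorem $V_j$ has a Euclidean norm with
$\|G\|_\infty\le|G|_j\le2^j\|G\|_\infty$. Let $\EEE$ consist of the sums
$\sum_j2^{-j^2}G_j$, where $G_j\in V_j$ and $\sum_j|G_j|_j^2<\infty$, with the
quotient Hilbert norm.

Let $\rho\ge1$ and $J:=\lceil\sqrt{\log(2\rho N)}\rceil$. The set $\rho U_\EEE$
lies within $1/(2N)$ of the uniform ball of radius $\rho$ in $V_1+\dots+V_J$. By
the volume bound it has a $1/N$-net whose size has logarithm at most $CJ^32^J$.
Clipping the net to $[-1,1]$ and applying the AA gives
\begin{equation}\label{eq:hilbert}
 r_N(\rho)\le CJ^32^J.
\end{equation}
In particular $\EEE$ is meagre.

Let $F\in U_{\FFF_i}$, $\epsilon\le1$ and $k:=\epsilon^{-1/w}$. If $k\ge N$, then
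$\varphi_N\le2N^{1-w}$. Otherwise $F$ is within $\epsilon$ of some $G\in V_j$
with $j=\log k+O(1)$. Since $\|G\|_\infty\le2$, we have
$\AAA^\XX_\epsilon(F)\le A:=2^{j^2+j+1}$. Take
$t:=\max(1,\sqrt{k/(N\epsilon^2)})\le N^w$. For $\rho=tA$ we have
$J\le j+O(\sqrt{\log N})$, so $r_N(tA)\le kN^{o(1)}$ by \eqref{eq:hilbert}.
Therefore
\[
 \varphi_N(A,\epsilon)\le N^{o(1)}\min\bigl(k,\epsilon\sqrt{Nk}\bigr)
 \le N^{b(w)+o(1)}
\]
by \eqref{eq:ends}.
\end{proof}

In part (b) the space $\EEE$ may be very irregular. We will show that a small
transfer exponent lets us build large systems from small ones, and then apply
the following lemma.

\begin{lemma}\label{lem:growth}
Let $\EEE$ be infinite-dimensional, $\kappa>1$ and $\lambda>0$. Suppose that for
every large $L$ there is $L'\ge L^\kappa$ with
$\Lambda(L')\le CL^\lambda\Lambda(L)$. Then $\beta(\EEE)\ge1/(2\alpha_0+1)$,
where $\alpha_0:=\lambda/(\kappa-1)$.
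\end{lemma}
\begin{proof}
Iterate $L\mapsto L'$. The non-negative numbers
$\xi(L):=\log(2\Lambda(L))/\log L$ satisfy
$\xi(L')\le(\xi(L)+\lambda+o(1))/\kappa$. So $\Lambda(L)\le L^{\alpha_0+o(1)}$
along the sequence. For $N:=\lceil4\Lambda(L)^2L\rceil\le L^{2\alpha_0+1+o(1)}$,
Lemma~\ref{lem:system} gives $r_N(1)\ge L/32$.
\end{proof}

We also use a classical consequence of Helly's theorem. If $V\subseteq C(\XX)$
is a subspace of dimension $j$, and on every set of at most $j+1$ points $F$ is
within $\epsilon$ of an element of $V$, then the same is true on $\XX$. In
particular, if $\EEE$ is finite-dimensional and $\FFF$ is not, then
$\AAA^Z_\epsilon(F)=\infty$ for some $F\in U_\FFF$, $\epsilon>0$ and finite $Z$.
By \eqref{eq:easy}, $\beta(\EEE\to\FFF)=1$ in this case. So in the lower bounds
below we may assume that $\EEE$ is infinite-dimensional.

\begin{proof}[Proof of Theorem~\ref{thm:meagre}(b)]
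Suppose $\beta(\EEE\to\FFF)<\beta<b(w)$. Choose $u$, $v$ and $\zeta$ with
\[
 \max(\beta,\,2\beta-1+2\zeta)<v<u<1,\qquad\zeta>uw.
\]
This is possible. If $w\ge1/2$, take $u=b(w)$ and $\zeta$ slightly above $uw$.
If $w<1/2$, take $\zeta=w$ and $u$ close to $1$. For large $L$ put
\[
 N:=\lceil L^{1/v}\rceil,\qquad L':=\lceil N^u\rceil\le N,\qquad
 \epsilon:=N^{-\zeta},\qquad K:=\Lambda(L)U_\EEE.
\]
By \eqref{eq:invert}, $r_N(\AAA^Z_\epsilon(F))=o(L)$ uniformly over
$F\in U_\FFF$ and $|Z|\le N$. By Lemma~\ref{lem:system},
$\AAA^Z_\epsilon(F)<\Lambda(L)$. So on any $N$ points each $F\in U_\FFF$ is
within $\epsilon$ of an element of $K$.

Choose $0\le j\le L'$, functions $G_1,\dots,G_j\in K$ and points
$z_1,\dots,z_j$ so that $\epsilon^{-j}|\det(G_i(z_l))|$ exceeds half of its
supremum over all such choices. The empty determinant is $1$. Let $V$ be the
span of the $G_i$.

Suppose $j<L'$. Adjoining $G\in K$ and $x\in\XX$ multiplies the determinant by
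$G(x)-\tilde G(x)$, where $\tilde G\in V$ interpolates $G$ at the $z_l$. Hence
$\|G-\tilde G\|_\infty\le2\epsilon$. Helly's theorem now gives
$d_{L'}(\FFF)\le3\epsilon$. For large $L$ this contradicts $\zeta>uw$.

So $j=L'$. Comparing the determinant with its minors of order $j-1$, we see that
the entries of the inverse matrix are at most $2/\epsilon$ in absolute value.
Thus the functions $G'_i\in V$ with $G'_i(z_l)=\delta_{il}$ have norm at most
$2L'\Lambda(L)/\epsilon$. They form an $L'$-system, and so
\[
 \Lambda(L')\le2L'^2\Lambda(L)/\epsilon\le CL^{(2u+\zeta)/v}\Lambda(L).
\]
By Lemma~\ref{lem:growth} with $\kappa=u/v$, the space $\EEE$ is not meagre.
\end{proof}

\begin{remark}
Comparisons of widths by such determinants go back to Mityagin and Henkin
\cite{mh}; see \cite{ullrich} for a recent related inequality in the uniform
norm.
\end{remark}

\section{Super-universal classes}\label{sec:super}

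We return to the torus and ask how well an arbitrary Banach space of a given
size can serve the whole Besov scale. For $1\le\alpha\le\infty$ put
\[
 w:=a-\frac1p+\frac12,\qquad\sigma_0:=\frac{w}{1-1/(2\alpha)},\qquad
 \sigma:=\min(\alpha,a,\sigma_0).
\]
Note that $\sigma_0\ge w>1/2$.

\begin{theorem}\label{thm:best}
Let $1\le\alpha\le\infty$.
\begin{enumerate}
\item[(a)] Every benchmark space with $\beta(\EEE)\le b(\alpha)$ satisfies
$\beta(\EEE\to\BBB^a_p)\ge b(\sigma_0)$. If $\beta(\EEE)=b(\alpha)$, it
satisfies $\beta(\EEE\to\BBB^a_p)\ge b(\sigma)$.
\item[(b)] There is a benchmark space $\EEE_\alpha$ with
$\beta(\EEE_\alpha)=b(\alpha)$ and $\beta(\EEE_\alpha\to\BBB^a_p)=b(\sigma)$ for
all $1\le p\le\infty$ and $a>1/p$. The space $\EEE_\infty$ is a Hilbert space.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The second statement follows from the first, since the transfer exponent is at
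least $\beta(\EEE)$ and at least $b(a)$. Suppose the first fails. Then
$\beta(\EEE\to\BBB^a_p)<1/(2\sigma'+1)$ for some $\sigma'>\sigma_0$. Put
$\kappa:=\sigma'/w\in(1,2\sigma')$ and, for large $L$,
\[
 N:=\lceil L^{2\sigma'+1}\rceil,\qquad L':=\lceil L^\kappa\rceil\le N.
\]
Take $L'$ bumps as in \eqref{eq:bumps}, and let $Z$ be the corresponding set of
points. The functions $h\chi_i$ lie in the unit ball of $\BBB^a_p$ for some
$h\asymp L'^{1/2-w}$. Put $\epsilon:=h/(2\sqrt{L'})\asymp L^{-\sigma'}$.

We have $N\epsilon^2\asymp L$ and $\Phi_N(h\chi_i)=o(L)$. So \eqref{eq:invert}
gives $r_N(\AAA^Z_\epsilon(h\chi_i))=o(L)$, and Lemma~\ref{lem:system} gives
$\AAA^Z_\epsilon(h\chi_i)<\Lambda(L)L^{-\sigma'}$. Dividing the approximants by
$h$, we obtain $G_1,\dots,G_{L'}$ with
\[
 |G_i(z_l)-\delta_{il}|\le\frac1{2\sqrt{L'}},\qquad
 \|G_i\|_\EEE\le\frac{C\Lambda(L)}{\sqrt{L'}}.
\]
The matrix $(G_i(z_l))$ has trace at least $L'/2$ and Hilbert--Schmidt norm at
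most $\frac32\sqrt{L'}$. So this is an $L'$-system, and
$\Lambda(L')\le CL^{\kappa/2}\Lambda(L)$. Lemma~\ref{lem:growth} applies with
$\alpha_0=\sigma'/(2(\sigma'-w))$. Since $\sigma'>\sigma_0$, we have
$\alpha_0<\alpha$. Hence $\beta(\EEE)>b(\alpha)$, a contradiction.
\end{proof}

By Corollary~\ref{cor:besov}, no Besov space can serve as $\EEE_\alpha$. We will
replace the wavelets at each level by perturbed versions that span a space of
lower dimension. The use of random subspaces for uniform approximation is due to
Kashin \cite{kashin}, and the iteration in the next proof follows Lyubarskii and
Vershynin \cite{lv}.

\begin{lemma}\label{lem:matrix}
There is a universal constant $C_1$ with the following property. For all
$1\le n\le L$ there is an $L\times L$ matrix $T$ of rank at most $n$, with
entries in $[-1,1]$ and equal to the identity if $n=L$, such that:
\begin{enumerate}
\item[(i)] the $\epsilon$-entropy of $\{Tc:\|c\|_1\le1\}$ in $l_\infty$ is at
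most $C_1\log(2L)/\epsilon$ for $\epsilon\le1$;
\item[(ii)] if $c$ has at most $k$ non-zero entries, $\|c\|_\infty\le u\epsilon$
with $u\ge2$, and $n\ge\min(L,C_1ku^2\log(2L))$, then there is $c'$ with
$\|c'\|_1\le2ku\epsilon$ and $\|c-Tc'\|_\infty\le2\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $T:=M^\top M$, where $M=I$ if $n=L$. If $n<L$, let $M$ be an $n\times L$
matrix of independent symmetric entries $\pm n^{-1/2}$. For $\delta\in(0,1)$ and
$k<n$, a given principal $k\times k$ submatrix of $I-T$ has operator norm above
$\delta$ with probability at most $2(C/\delta)^ke^{-\delta^2n/C}$
\cite[Lemma~5.1]{bddw}. By the union bound, for a large constant $C_0$ we can
fix $M$ so that all these norms are at most $\delta_k:=C_0\sqrt{k\log(2L)/n}$,
for every $k$ with $\delta_k\le1/2$.

(i) The columns of $M$ are unit vectors. By Maurey's sampling argument,
$\{Mc:\|c\|_1\le1\}$ is covered by $(2L+1)^{\lceil1/\epsilon\rceil}$ Euclidean
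balls of radius $\sqrt\epsilon$. The dual Sudakov inequality \cite{ptj} bounds
the $\delta$-entropy of the Euclidean unit ball in any seminorm by
$C(\Expect\|g\|/\delta)^2$, where $g$ is standard Gaussian. Apply it with
$\delta=\sqrt\epsilon$ to the seminorm $\|M^\top\cdot\|_\infty$, for which
$\Expect\|g\|\le\sqrt{2\ln(2L)}$. Combining the two coverings proves (i).

(ii) We may assume $n<L$. For $C_1\ge2C_0^2$ we then have $\delta_{2k}\le1/u$.
Put $c^0:=c$ and write $(I-T)c^i=c^{i+1}+g^i$, where $c^{i+1}$ keeps the $k$
entries largest in absolute value. Then $\|c^{i+1}\|_2\le\|c^i\|_2/u$, and
\[
 \|g^i\|_\infty\le\|c^{i+1}\|_2/\sqrt k\le u^{-i}\epsilon,\qquad
 \|c^i\|_1\le\sqrt k\,\|c^i\|_2\le u^{-i}ku\epsilon.
\]
The vector $c':=\sum_ic^i$ satisfies $c-Tc'=\sum_ig^i$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}(b)]
First let $\alpha<\infty$. At level $j$, let $n$ range over $L_j$ and the powers
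of $2$ below it. Let $T_{j,n}$ be given by Lemma~\ref{lem:matrix} with $L=L_j$.
Define $\EEE_\alpha$ as the space of all functions
\[
 G=\sum_{j,n}2^{-\sqrt j}\,n^{1-\alpha}\,\Psi_j(T_{j,n}c_{j,n}),
 \qquad\sum_{j,n}\|c_{j,n}\|_1<\infty,
\]
with the quotient $l_1$ norm. It is continuously embedded in $C(\XX)$.

\emph{The size of $\EEE_\alpha$.} In the unit ball, the levels above
$J:=\lceil\log^2(C/\epsilon)\rceil$ contribute at most $\epsilon/2$ in total.
There remain $O(J^2)$ terms, and we cover each to accuracy
$\epsilon':=\epsilon/(CJ^2)$. If $n\le\epsilon^{-1/\alpha}$, the volume bound
gives entropy at most $n\log(3/\epsilon')$. For larger $n$,
Lemma~\ref{lem:matrix}(i) gives at most
$CJn^{1-\alpha}/\epsilon'\le CJ^3\epsilon^{-1/\alpha}$, as $\alpha\ge1$. By
Proposition~\ref{prop:nets}, $\EEE_\alpha$ has degree at least $\alpha$. The
terms with $n=L_j$ show that $\BBB^{\alpha'}_1$ is continuously embedded in
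$\EEE_\alpha$ for every $\alpha'>\alpha$. Hence $\beta(\EEE_\alpha)=b(\alpha)$.

\emph{Approachability.} Let $F$ lie in the unit ball of $\BBB^a_p$. Discard the
levels with $L_j^{1/p-a}\le\epsilon$, which contribute $O(\epsilon)$. At each of
the $O(\log(1/\epsilon))$ remaining levels, discard the coefficients of absolute
value at most $\epsilon$. Split the others into $O(\log(1/\epsilon))$ groups,
with absolute values in $(u\epsilon/2,u\epsilon]$ for $u=2,4,8,\dots$. A group
of $k\ge1$ coefficients at a level of size $L$ satisfies
\begin{equation}\label{eq:group}
 uk^{1/p}L^{a-1/p}\le C/\epsilon.
\end{equation}
Approximate it by Lemma~\ref{lem:matrix}(ii), using the least available $n$.
Then $n\le Cn_0\log(2L)$, where $n_0:=\min(L,ku^2)$. The approximant has norm at
most $\epsilon^{1-o(1)}ku\,n_0^{\alpha-1}$ in $\EEE_\alpha$.

We claim that, for $u\ge1$ and $1\le k\le L$,
\begin{equation}\label{eq:cone}
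 \bigl(ku\,n_0^{\alpha-1}\bigr)^{\sigma/\alpha}\le uk^{1/p}L^{a-1/p}.
\end{equation}
In the coordinates $(\log k,\log u,\log L)$, the plane $L=ku^2$ cuts the domain
into two cones, on each of which \eqref{eq:cone} is a linear inequality. Their
extreme rays are $(0,1,0)$, $(0,0,1)$, $(1,0,1)$ and $(0,1,2)$. On these rays
\eqref{eq:cone} becomes, respectively,
\[
 \sigma\le\alpha,\qquad0\le a-1/p,\qquad\sigma\le a,\qquad\sigma\le\sigma_0.
\]
This proves the claim.

Summing over the groups, we approximate $F$ to within
$O(\epsilon\log^2(1/\epsilon))$ by a function of norm at most
$\epsilon^{1-\alpha/\sigma-o(1)}$. So
$\theta(\EEE_\alpha,\BBB^a_p)\ge\sigma/\alpha$. Theorem~\ref{thm:interp} gives
$\beta(\EEE_\alpha\to\BBB^a_p)\le b(\sigma)$, and part (a) gives equality.

\emph{The case $\alpha=\infty$.} Now $\sigma=\min(a,w)$. Letting
$\alpha\to\infty$ in \eqref{eq:cone} and using \eqref{eq:group}, we get
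$n_0^\sigma\le C/\epsilon$. So all the approximants above lie in one subspace of
dimension at most $\epsilon^{-1/\sigma-o(1)}$. Thus
$d_n(\BBB^a_p)\le n^{-\sigma+o(1)}$, a weak form of Kashin's theorem. Let
$\EEE_\infty$ be given by Theorem~\ref{thm:meagre}(a) for the spaces
$B^{am}_{p,\infty}$ with rational $a$ and $1/p$. Every $\BBB^a_p$ embeds in such
spaces with parameters arbitrarily close to its own. Hence
$\beta(\EEE_\infty\to\BBB^a_p)\le b(\sigma)$, and part (a) again gives equality.
\end{proof}

\begin{corollary}\label{cor:family}
The Hilbert space $\EEE_\infty$ dominates every $\BBB^a_p$ with $p\ge2$. A
family $\{\BBB^{a_i}_{p_i}\}$ of any cardinality is dominated by a single
benchmark space if and only if
\begin{equation}\label{eq:criterion}
 a_i\le\frac{a_jp_j}{2-p_j}\qquad\text{for all $i$ and all $j$ with $p_j<2$}.
\end{equation}
\end{corollary}
\begin{proof}
The inequality $a\le\sigma_0$ always holds for $p\ge2$. For $p<2$ it is
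equivalent to $\alpha\le ap/(2-p)$, and $ap/(2-p)>1$. This proves the first
statement. It also shows that, under \eqref{eq:criterion}, the family is
dominated by $\EEE_\alpha$ with $\alpha:=\max(1,\sup_ia_i)$.

Conversely, let $\EEE$ dominate the family. If $a_i\le1$, there is nothing to
check. If $a_i>1$, Corollary~\ref{cor:exponent} gives $\beta(\EEE)\le b(a_i)$.
Apply Theorem~\ref{thm:best}(a), with $\alpha=a_i$, to the $j$th space. It gives
$a_j\le\sigma_0$, which is \eqref{eq:criterion}.
\end{proof}

For example, on the circle no Banach space dominates both the Sobolev space
$W^2_1$ and the space $C^3$. For $p=1$, a Banach space can dominate $\BBB^a_1$
for at most one value of $a$. So no countable collection of Banach spaces
dominates the whole Besov scale.

\subsection*{Comparison with known results}

The negative results limit what follows from a guarantee for one norm. They do
not exclude strategies that adapt to many Besov spaces. Such strategies can be
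obtained by mixing, and an efficient one, for smoothness below a given bound, is
constructed in \cite{lgw}.

On the circle, the guarantee for an analytic class was shown in
\cite[\S9]{vovk} to imply regret $O(N^{2/(s+2)})$ to H\"older functions of
smoothness $s$. The guarantee for $\EEE_\infty$ implies $N^{b(s)+o(1)}$, which
is optimal. For $p<2$, the best exponent available from meagre spaces is
$1/(2w+1)$. This corresponds to the best rate of linear estimators over Besov
balls in the white noise model \cite{dj}. In Theorem~\ref{thm:best}(a), however,
the space need not be a Hilbert space, and no linearity is assumed of the
strategy.

\section{Conclusion}

We have found the following exponents for the regret to $\FFF$ that is implied
by an optimal guarantee for $\EEE$.
\renewcommand{\labelenumi}{(\Roman{enumi})}
\begin{enumerate}
\item For arbitrary benchmark spaces: the growth exponent of
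$\sup_{F\in U_\FFF}\Phi_N(F)$.
\item For $\EEE$ of degree $\alpha$: $b(\alpha\theta)$, where $\theta$ locates
$\FFF$ in the interpolation scale between $C(\XX)$ and $\EEE$.
\item For the best meagre $\EEE$, when $d_n(\FFF)=n^{-w+o(1)}$ with $w>0$:
$b(w)$.
\item For the best $\EEE$ with $\beta(\EEE)=b(\alpha)$, $\alpha\ge1$, when
$\FFF=\BBB^a_p$:
\[
 b\Bigl(\min\Bigl(\alpha,\ a,\ \frac{a-1/p+1/2}{1-1/(2\alpha)}\Bigr)\Bigr).
\]
\end{enumerate}
Several questions remain open.
\begin{itemize}
\item Describe domination when only constant factors may be lost.
\item Our spaces $\EEE_\alpha$ are built from random matrices. Find an explicit
and efficiently computable kernel that can replace that of $\EEE_\infty$.
\item Extend (IV) to arbitrary $\FFF$.
\item Treat other loss functions. The proof of Theorem~\ref{thm:general} relies
on the quadratic expansion \eqref{eq:expand}.
\end{itemize}

\end{document}
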